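# On the Limits of Covariance: Monotone Conjunctions, Hidden States, and Mixtures of Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diochnos and Turán proved that the swapping algorithm with covariance fitness evolves monotone conjunctions over product distributions, given either exact fitness values, or a short target and a nondegenerate distribution. We ask how much dependence between the variables can be allowed. Our lower bounds hold for both covariance and correlation. They apply to every algorithm that does not know the distribution and relies only on fitness values being correct up to an additive error $\tau$.

For targets of size $k$, and a small accuracy parameter depending only on $k$, an algorithm making $Q$ evaluations needs $Q/\tau^2=\Omega(n^k)$. This matches the exponent of exhaustive search. The bound holds already for distributions generated with four hidden states, and for mixtures of $O(k^{3/2})$ possibly degenerate product distributions. Conversely, $n^{O(m)}$ evaluations with $\tau=(\varepsilon/n)^{O(m)}$ suffice for all mixtures of $m$ product distributions. So, in this model, polynomial resources suffice for such mixtures exactly when $m$ is bounded.

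**Key words:** evolvability, covariance, mixtures, lower bounds.

## 1 Introduction

In Valiant's model of evolution [10], a hypothesis is improved by mutation and selection, and the only feedback is an estimate of fitness. The first example was the swapping algorithm, which evolves monotone conjunctions over the uniform distribution with correlation as the fitness function.

Diochnos and Turán [5] found that correlation has local optima under product distributions, and proposed covariance instead. They obtained an algorithm for all product distributions when fitness values are exact. They obtained another for short targets and nondegenerate product distributions when the values are estimated. They asked whether covariance, or some other simple mechanism, can handle more general distributions. Later work of Diochnos [3, 4] treats product distributions with equal probabilities, using correlation.

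The closest negative result is due to Feldman [8]. For targets of size $k$ and error $2^{-k}/6$, he showed that an algorithm making $Q$ correlation queries of precision $\tau$ needs $Q/\tau^2\ge (n/8k)^{k/3}/16$ in order to work for all distributions. This result does not address covariance, or classes of distributions with a simple generating mechanism.

In this paper we consider two standard ways of adding dependence to a product distribution. The first lets the bits be generated by a process with a few hidden states. The second is to mix a few product distributions [2, 6]. We allow arbitrary hypotheses and mutations. We assume that the distribution is unknown, and that the algorithm must succeed whenever its fitness estimates are within $\tau$ of the true values.

Theorem 4.3 shows that four hidden states force $Q/\tau^2=\Omega(n^k)$ for targets of size $k$ at accuracy $\varepsilon=3^{-k}/2$, with either fitness function. This replaces the exponent $k/3$ of [8] by the optimal exponent $k$, at a smaller $\varepsilon$. Theorems 5.1 and 5.3 give the same exponent for mixtures of product distributions, one of which is a point mass. In particular, $m$ components force $Q/\tau^2\ge n^{\Omega(m^{2/3})}$ at an accuracy depending only on $m$.

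Theorem 6.2 is a converse: an algorithm that is polynomial for every fixed $m$, with no assumption on the target or the components. Hence, in this model, bounded mixtures are exactly the tractable ones (Corollary 6.3). The swapping algorithm does not reach this limit. With a small tolerance, it needs superpolynomially many generations on a mixture of two product distributions (Example 1).

Two ideas come from earlier work. From Feldman [8] we take the device of writing a signed function as a target times a distribution. We also use his orthogonality argument, which goes back to [1]. The idea of hiding, among independent variables, a small mixture with prescribed low-order moments is taken from Chen and Moitra [2], who used order $k^2$ components for $k$ variables in a lower bound for density estimation. Here the mixture must also cancel the positive examples of a conjunction, so we need different decompositions.

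Section 2 describes the construction informally and Section 3 fixes the model. Section 4 proves the lower bound for hidden states, and Section 5 extends it to mixtures. Section 6 treats a bounded number of components. Section 7 lists what remains open.

## 2 An Informal Description of the Construction

Correlation sees a target $c$ and a distribution $\mathcal D$ only through the product $c\cdot\mathcal D$. Under a product distribution, the positive examples give away the variables of $c$ one at a time. We adjust the weights of the negative examples so that they cancel this signal, except in one term involving all $k$ variables of the target.

Covariance sees through this cancellation, because it weights positive and negative examples differently. We therefore add mass at the all-ones assignment until the target is true with probability $1/2$. This mass does not depend on the target, and it makes covariance equal to correlation.

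Most of the work lies in showing that the resulting distribution is simple. It is naturally a combination of product measures with signs, and we have to rewrite it without signs.

## 3 Preliminaries

The target $c:\{0,1\}^n\to\{-1,1\}$ is a monotone conjunction, with $1$ meaning true. Its variables are *good* and the others are *bad*. We write $1_c$ for its $0/1$ indicator. A hypothesis is any function $h:\{0,1\}^n\to[-1,1]$, which covers randomized hypotheses. The fitness $F(h)$ is one of

$$\mathrm{Perf}(h,c)=\mathbf E[hc],\qquad \mathbf{Cov}[h,c]=\mathbf E[hc]-\mathbf E[h]\,\mathbf E[c].$$

As in [5], the goal is an *$\varepsilon$-optimal* hypothesis, meaning $F(h)\ge F(c)-\varepsilon$.

**Definition 3.1 (Fitness Algorithm).** A $(Q,\tau)$-algorithm adaptively chooses at most $Q$ hypotheses, receives for each a number within $\tau$ of its fitness, and outputs a hypothesis. It *achieves accuracy $\varepsilon$* on a class of target–distribution pairs if, for every pair and every valid way of answering, its output is $\varepsilon$-optimal with probability at least $1/2$.

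The algorithm knows the class but not the pair. Its memory and running time are unrestricted. An evolution process with $g$ generations and $r$ evaluations per generation is a $(gr,\tau)$-algorithm, provided its guarantee uses only that the estimates are within $\tau$. The bounded-precision analyses in [5] are of this kind.

**Definition 3.2 (Mixtures and Sources).** An *$m$-mixture* is a convex combination of at most $m$ product distributions. Probabilities $0$ and $1$ are allowed. A *source of width $w$* has $w$ hidden states and a random initial state. At step $j$ it draws $x_j$ and the next state from a joint distribution that depends only on $j$ and the current state.

Product distributions are the $1$-mixtures, and also the sources of width $1$.

## 4 Monotone Conjunctions under Sources of Width Four

Let $2\le k\le n$ and $b_1,\dots,b_k\in(0,1/3]$, and put $\beta=\prod_i b_i$. Choose $k$ disjoint blocks of $N=\lfloor n/k\rfloor$ variables. Let $\mathcal P$ be the product distribution in which each variable of block $i$ is $1$ with probability $b_i$, and any leftover variables are fair.

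Let $S=(j_1,\dots,j_k)$ select one variable from each block, and let $c_S$ be the conjunction of these variables. Define

$$\chi_S(x)=\prod_{i=1}^k\frac{x_{j_i}-b_i}{1-b_i},\qquad 
\mathcal G_S=(1+2\cdot 1_{c_S}-2\chi_S)\,\mathcal P,\qquad 
\mathcal D_S=\frac{\mathcal G_S+\delta_{\mathbf 1}}{2+2\beta},\tag{1}$$

where $\delta_{\mathbf 1}$ is the unit mass at the all-ones assignment.

### 4.1 Properties of the Fitness Function

**Lemma 4.1 (Fitness Formula).** *$\mathcal D_S$ is a probability distribution. For the pair $(c_S,\mathcal D_S)$, both fitness functions equal*

$$F(h)=F_0(h)+\frac{\mathbf E_{\mathcal P}[h\chi_S]}{1+\beta},\qquad\text{where } F_0(h)=\frac{h(\mathbf 1)-\mathbf E_{\mathcal P}[h]}{2+2\beta}.\tag{2}$$

*Moreover, $\sum_S \mathbf E_{\mathcal P}[h\chi_S]^2\le1$ for every hypothesis $h$.*

*Proof.* Each factor of $\chi_S$ has mean zero under $\mathcal P$. It equals $1$ if its variable is $1$, and lies in $[-1/2,0)$ otherwise. So $\chi_S=1$ where $c_S$ is true, and $|\chi_S|\le1/2$ elsewhere. It follows that $\mathcal G_S\ge0$ and

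$$c_S\,\mathcal G_S=(2\chi_S-1)\,\mathcal P.$$

This gives (2) for correlation.

The total mass of $\mathcal G_S$ is $1+2\beta$, of which $\beta$ lies on positive examples. Hence $\mathcal D_S$ has total mass $1$, and $c_S$ is true with probability $1/2$. Thus $\mathbf E[c_S]=0$, and covariance equals correlation.

If $S\ne S'$, some variable occurs in only one of $\chi_S$ and $\chi_{S'}$, so these functions are orthogonal under $\mathcal P$. They have norm at most $1$, and the last claim is Bessel's inequality. □

**Lemma 4.2 (Evaluation Lower Bound).** *If a $(Q,\tau)$-algorithm achieves accuracy $\beta/2$ on the pairs $(c_S,\mathcal D_S)$, with either fitness function, then*

$$\frac{Q}{\tau^2}\ \ge\ \frac{N^k}{2}-\frac{9}{\beta^2}.\tag{3}$$

*Proof.* Answer a query $h$ by $F_0(h)$ if this answer is valid, and by $F(h)$ otherwise.

Fix the random bits of the algorithm, and consider the run in which every answer is $F_0$. Its queries and its output $h^*$ do not depend on $S$. By Lemma 4.1, each answer is invalid for at most $1/\tau^2$ choices of $S$. So this is the actual run for all but $Q/\tau^2$ choices.

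We have $F(c_S)=1$ and $F_0(h^*)\le1/(1+\beta)$. If $h^*$ is $\beta/2$-optimal for $S$, then (2) gives

$$\mathbf E_{\mathcal P}[h^*\chi_S]\ \ge\ (1+\beta)(1-\beta/2)-1\ =\ \beta(1-\beta)/2\ \ge\ \beta/3 .$$

This holds for at most $9/\beta^2$ choices of $S$. The algorithm therefore succeeds on at most $Q/\tau^2+9/\beta^2$ of the $N^k$ pairs. Averaging over its random bits gives (3). □

### 4.2 Generating the Distribution

**Theorem 4.3.** *Let $k\ge2$ and $n\ge54k$. With either fitness function, a $(Q,\tau)$-algorithm that achieves accuracy $3^{-k}/2$ for targets of size $k$ over sources of width $4$ satisfies $Q/\tau^2\ge\lfloor n/k\rfloor^k/4$.*

*Proof.* Take all $b_i=1/3$. Since $N\ge54$, we have $9/\beta^2=9^{k+1}\le N^k/4$. By Lemma 4.2, it remains to show that $\mathcal D_S$ has width $4$.

Read $x$ with a register $Y\in\{1,\frac12,-\frac12\}$, initially $1$. Whenever a good variable is $0$, replace $Y$ by a random element of $\{\frac12,-\frac12\}$ with conditional mean $-Y/2$. At the end, assign weight $1$ if $Y=1$, and weight $1-2Y\ge0$ otherwise.

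The final value of $Y$ has mean $\chi_S(x)$, and it equals $1$ exactly when $c_S$ is true. So $\mathcal P(x)$ times the expected weight is $\mathcal G_S(x)$. A fourth state, which emits only ones, accounts for $\delta_{\mathbf 1}$. Thus

$$\mathcal D_S(x)=\alpha^{\mathsf T}A_1(x_1)\cdots A_n(x_n)\,\omega$$

for nonnegative $4\times4$ matrices $A_j(\xi)$ and nonnegative vectors $\alpha,\omega$.

To turn the weights into probabilities, put $r_n=\omega$ and $r_{j-1}=(A_j(0)+A_j(1))r_j$. Start in state $u$ with probability $\alpha_ur_0(u)$. At step $j$, emit $\xi$ and move from $u$ to $u'$ with probability $A_j(\xi)_{uu'}\,r_j(u')/r_{j-1}(u)$. States with a zero denominator are never reached. The product of these probabilities telescopes, so this source generates $\mathcal D_S$. □

The exponent is optimal. Evaluating all $O(n^k)$ conjunctions of size at most $k$ with $\tau=\varepsilon/2$ achieves accuracy $\varepsilon$ under every distribution.

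## 5 Monotone Conjunctions under Mixtures of Product Distributions

The measure $\mathcal G_S$ is the product of a measure $\mathcal G$ on the $k$ good variables and of $\mathcal P$ on the others. If $\mathcal G$ is a positive combination of $m-1$ product distributions, then every $\mathcal D_S$ is an $m$-mixture.

Rename the good variables $x_1,\dots,x_k$. A signed measure on $\{0,1\}^k$ is determined by its *moment vector*, whose entry at $A\subseteq[k]$ is the integral of $\prod_{i\in A}x_i/b_i$. For $u\in\mathbb R^k$ write

$$u^A=\prod_{i\in A}u_i,\qquad \Phi(u)=(u^A)_{A\subseteq[k]}.$$

The product distribution with probabilities $b_iu_i$ has moment vector $\Phi(u)$.

Let $\mathbf e$ be the vector with entry $1$ at $[k]$ and $0$ elsewhere. It is the moment vector of $\chi_S\mathcal P$, because the $i$-th factor of $\chi_S$ has mean $0$, and has mean $1$ after multiplication by $x_i/b_i$. By (1), the moment vector of $\mathcal G$ is

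$$\Phi(\mathbf 1)+2\big(\beta\,\Phi(1/b_1,\dots,1/b_k)-\mathbf e\big).\tag{4}$$

### 5.1 An Explicit Decomposition

**Theorem 5.1.** *Let $2\le k\le n$, $d=\lceil k/2\rceil$ and $\beta=(6d^2)^{-k}$. With either fitness function, a $(Q,\tau)$-algorithm that achieves accuracy $\beta/2$ for targets of size $k$ over $(kd+2)$-mixtures satisfies (3).*

*Proof.* Take all $b_i$ equal to $b=1/(6d^2)$, and write $r=k-|A|$. The entry of (4) at $A$ is $1+2b^r$ for $r\ge1$, and $1$ for $r=0$.

Let $\nu$ be Lebesgue measure on $[0,1]$ plus Lebesgue measure on $[0,b]$. Reading $rv^{r-1}$ as $0$ when $r=0$, this entry equals

$$b^r+\int r\,v^{r-1}\,d\nu(v).$$

Gaussian quadrature [9] gives nodes $v_1,\dots,v_d\in(0,1)$ and positive weights $w_1,\dots,w_d$ that integrate every polynomial of degree at most $2d-1$ exactly against $\nu$. Since $r-1\le2d-1$, the entry is

$$b^r+\sum_{l=1}^d w_l\,r\,v_l^{\,r-1}.\tag{5}$$

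We claim that $v_l\ge b$ for every $l$. Let $f$ be the polynomial of degree $d-1$ that is $1$ at $v_l$ and $0$ at the other nodes. Then $v_l=\int vf^2d\nu\big/\int f^2d\nu$. The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ is bounded there by $\sqrt{2j+1}$. By Cauchy–Schwarz,

$$\max_{[0,1]}f^2\le d^2\int_0^1f^2\,dv\le d^2\int f^2d\nu .$$

As $\nu([0,2b])=3b=1/(2d^2)$, at least half of $\int f^2d\nu$ comes from $v\ge2b$. This proves the claim.

Let $\mathcal R_{i,l}$ be the product distribution in which $x_i=0$ and every other variable is $1$ with probability $b/v_l\le1$. Its moment at $A$ is $v_l^{-|A|}$ if $i\notin A$, and $0$ otherwise. So $v_l^{k-1}\sum_i\mathcal R_{i,l}$ has moment $r\,v_l^{r-1}$. A mass $b^k$ at the all-ones point of $\{0,1\}^k$ has moment $b^r$.

By (5), $\mathcal G$ is a positive combination of $kd+1$ product distributions. Lemma 4.2 completes the proof. □

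For example, take $k=\lfloor\log n/(4\log\log n)\rfloor$. Then $O(\log^2n)$ components force $Q/\tau^2\ge n^{\Omega(\log n/\log\log n)}$ at accuracy $1/n$.

### 5.2 Using Fewer Components

The second term of (4) tends to zero with the $b_i$. So we may start from a positive decomposition of $\Phi(\mathbf 1)$ and perturb its weights, provided that this term lies in the span of the components.

**Lemma 5.2 (Spanning Points).** *Let $k,s$ be positive integers with $k\le2s^2$. There is a set $X\subset(0,2)^k$ of at most $2s(k+s)$ points such that:*

1. *$\Phi(\mathbf 1)$ is a linear combination of the $\Phi(u)$, $u\in X$, with every coefficient positive;*
2. *the span of these vectors contains $\Phi(z)$ for a sequence of points $z$ all of whose coordinates tend to $+\infty$.*

*Proof.* A fixed linear map takes $\Phi(u)$ to $\Phi(\mathbf 1+u)$ for all $u$. So it is enough to find $X\subset(-1,1)^k$ with $\Phi(\mathbf 0)$ in place of $\Phi(\mathbf 1)$.

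**A Matrix Polynomial.** Let $M(t)$ be the adjacency matrix of the path $0,1,\dots,2s-1$, with $t^{s+1}$ added to the entry $(2s-1,s)$. We regard the added term as a special arc from $2s-1$ to $s$.

Consider a walk of length $j\le k$ from vertex $0$ that uses the special arc $r\ge1$ times. Its weight has degree $rs+r$ in $t$. Completing the first use takes at least $2s$ steps, and each later use takes at least $s$ more. Hence $(r+1)s\le j\le2s^2$, so $r\le2s-1$ and $rs+r\le j+s-1$. If the walk ends at $0$, then $(r+2)s\le j$, so $rs+r\le j-1$. Walks that avoid the special arc have degree $0$. Therefore

$$\deg\,(M(t)^j)_{0,p}\le j+s-1\quad(0\le j\le k,\ \text{all }p),\qquad \deg\,(M(t)^j)_{0,0}<j\quad(1\le j\le k).\tag{6}$$

The symmetric matrix $M(0)$ has $2s$ distinct eigenvalues, and each of its eigenvectors is nonzero at vertex $0$. Simple real eigenvalues and their spectral projections stay real and vary continuously under small real perturbations. So there is an interval $I=(0,\eta)$ on which

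$$M(t)^j=\sum_{p=1}^{2s}y_p(t)^j\,\Pi_p(t)\qquad(j\ge0),$$

with real $y_p(t)$ and $\Pi_p(t)$, and with $\pi_p(t):=\Pi_p(t)_{0,0}>0$.

**The Points.** Choose $a_1<\dots<a_k$ in $I$. They cut $I$ into $k+1$ open intervals. Choose a set $T$ of $k+s$ points in these intervals, with at least one in each. Define

$$u(t,y)=\Big(\frac{\lambda y}{t-a_1},\dots,\frac{\lambda y}{t-a_k}\Big),\qquad X=\{u(t,y_p(t)):t\in T,\ 1\le p\le2s\},$$

where $\lambda>0$ is small enough that $X\subset(-1,1)^k$. Put $W(t)=\prod_i(t-a_i)$.

**Property 1.** Choose $t_0<a_1<t_1<\dots<a_k<t_k$ with all $t_l\in T$, and set

$$w_l=\frac{W(t_l)}{\prod_{l'\ne l}(t_l-t_{l'})}.$$

The numerator and the denominator each have $k-l$ negative factors, so $w_l>0$. For $|A|=j$ let $g(t)=(M(t)^j)_{0,0}\prod_{i\notin A}(t-a_i)$. Then

$$\sum_{l,p}w_l\,\pi_p(t_l)\,u(t_l,y_p(t_l))^A=\lambda^j\sum_{l=0}^k\frac{g(t_l)}{\prod_{l'\ne l}(t_l-t_{l'})}.$$

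Since $\deg g\le k$, Lagrange interpolation shows that the last sum is the coefficient of $t^k$ in $g$. By (6), this is $1$ for $j=0$ and $0$ for $j\ge1$. So the combination equals $\Phi(\mathbf 0)$. Averaging over all choices of $t_0,\dots,t_k$ gives every point of $X$ a positive coefficient.

**Property 2.** Fix $t^*>\eta$. The matrix $M(t^*)$ is nonnegative and irreducible. Let $y^*$ be its Perron eigenvalue, with right eigenvector $v$ scaled so that $v_0=1$. The cycle through the special arc gives

$$(y^*)^s\ge (M(t^*)^s)_{s,s}\ge(t^*)^{s+1}.$$

Hence every coordinate of $z=u(t^*,y^*)$ tends to $+\infty$ with $t^*$.

For $|A|=j$ let $g_A(t)=\lambda^j\,(M(t)^jv)_0\prod_{i\notin A}(t-a_i)$. Then

$$g_A(t^*)=W(t^*)\,z^A,\qquad g_A(t)=W(t)\sum_p(\Pi_p(t)v)_0\;u(t,y_p(t))^A\quad(t\in T).$$

By (6), $\deg g_A\le k+s-1<|T|$. So interpolation expresses $g_A(t^*)$ as a linear combination of the values $g_A(t)$, $t\in T$, with coefficients that do not depend on $A$. Since $W(t^*)\neq0$, the vector $\Phi(z)$ lies in the span. □

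**Theorem 5.3.** *Let $k\ge2$, $s=\lceil\sqrt{k/2}\,\rceil$ and $m=2s(k+s)+1=O(k^{3/2})$. There is an $\varepsilon_k>0$, depending only on $k$, with the following property. With either fitness function, a $(Q,\tau)$-algorithm that achieves accuracy $\varepsilon_k$ for targets of size $k$ over $m$-mixtures satisfies $Q/\tau^2\ge\lfloor n/k\rfloor^k/4$ for all sufficiently large $n$.*

*Proof.* Take $X$ from Lemma 5.2, and let $V$ be the span of the $\Phi(u)$, $u\in X$. Along the sequence in Property 2, put $b_i=1/z_i$.

The entry of $\beta\Phi(z)$ at $A$ is $\prod_{i\notin A}b_i$, so $\beta\Phi(z)\to\mathbf e$. As $V$ is closed, $\mathbf e\in V$. Thus $2(\beta\Phi(z)-\mathbf e)$ lies in $V$ and tends to zero. Its coefficients in a fixed basis of $V$, chosen among the $\Phi(u)$, also tend to zero.

By Property 1, far enough along the sequence the vector (4) is a positive combination of the $\Phi(u)$, and all $b_i\le1/3$. Fix such a point of the sequence. Since $0<b_iu_i<1$, each $\Phi(u)$ is the moment vector of a product distribution. So every $\mathcal D_S$ is an $m$-mixture. Apply Lemma 4.2 with $\varepsilon_k=\beta/2$. □

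## 6 A Bounded Number of Components

Let $\mathcal D=\sum_{a=1}^m w_a\mathcal P_a$, and let $c$ be any monotone conjunction. Write

$$z_j=1-x_j,\qquad \bar p_{a,j}=\mathbf E_{\mathcal P_a}[z_j],\qquad \pi_a=\mathbf E_{\mathcal P_a}[1_c].$$

Set $\kappa=1/2$ for correlation and $\kappa=\mathbf E_{\mathcal D}[1_c]$ for covariance, and define the linear functional

$$\sigma(f)=\mathbf E_{\mathcal D}[f\cdot(1_c-\kappa)].$$

For either fitness function and every conjunction $h$,

$$\sigma(1_h)=\big(F(h)+F(\emptyset)\big)/4,\tag{7}$$

where $\emptyset$ is the empty conjunction.

### 6.1 Finding the Target

The next lemma says that $m$ good variables can stand in for the whole target.

**Lemma 6.1 (Short Substitute).** *For every $\rho\in(0,1)$ there are a set $B$ of at most $m$ good variables and numbers $\gamma_i\in[1,1/\rho]$ such that $g=\prod_{i\in B}(1-\gamma_iz_i)$ satisfies*

$$0\le\mathbf E_{\mathcal P_a}[g]\le\pi_a+n\rho\qquad\text{for every }a.$$

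*Proof.* Among the unused components $a$ and unused good variables $i$, choose a pair with the largest $\bar p_{a,i}$. Stop if there is no such pair or if $\bar p_{a,i}<\rho$. Otherwise put $i$ in $B$, set $\gamma_i=1/\bar p_{a,i}$, mark $a$ and $i$ as used, and repeat.

We have $\mathbf E_{\mathcal P_a}[g]=\prod_{i\in B}(1-\gamma_i\bar p_{a,i})$. For a used component, one factor is zero. For an unused component, maximality gives $0\le1-\gamma_i\bar p_{a,i}\le1-\bar p_{a,i}$ for all $i\in B$. Also, every good $i\notin B$ has $\bar p_{a,i}<\rho$. By the union bound, $\prod_{i\in B}(1-\bar p_{a,i})\le\pi_a+n\rho$. □

**Algorithm 1: Search over $m$-Mixtures.** Put $\rho=\varepsilon/(24n^2)$, $\tau=(\rho/2)^{m+1}$ and $\Delta=\rho^m/(2m)$.

1. Evaluate all conjunctions of size at most $m+1$. By (7) and linearity, this gives an estimate $\hat\sigma(f)$ for every multilinear polynomial $f$ of degree at most $m+1$.
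2. For each set $B$ of at most $m$ variables, and each choice of multiples $\gamma_i\in[0,1/\rho]$ of $\Delta$, let $g=\prod_{i\in B}(1-\gamma_iz_i)$. Form the *candidate* conjunction consisting of $B$ and all $j\notin B$ with $\hat\sigma(gz_j)\le\rho$.
3. Evaluate each distinct candidate, and output one with the largest value.

**Theorem 6.2.** *Let $n\ge2$ and $0<\varepsilon\le1$. With either fitness function, Algorithm 1 achieves accuracy $\varepsilon$ for all monotone conjunctions over all $m$-mixtures. It evaluates $n^{O(m)}$ conjunctions with precision $(\varepsilon/(48n^2))^{m+1}$, and runs in time $(n/\varepsilon)^{O(m^2)}$.*

*Proof.* Take $B$ and $g$ from Lemma 6.1. Since $g=1$ on positive examples, for $j\notin B$ we have

$$\sigma(gz_j)=\mathbf E_{\mathcal D}[1_cz_j]-\kappa\sum_aw_a\,\bar p_{a,j}\,\mathbf E_{\mathcal P_a}[g].$$

If $j$ is good, this is at most $0$. If $j$ is bad, then $\mathbf E_{\mathcal D}[1_cz_j]=\sum_aw_a\bar p_{a,j}\pi_a$, and so

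$$\sigma(gz_j)\ge(1-\kappa)\,\mathbf E_{\mathcal D}[1_cz_j]-n\rho.\tag{8}$$

Round each $\gamma_i$ down to a multiple of $\Delta$, obtaining $g'$. Then $|g-g'|\le m\Delta\rho^{1-m}=\rho/2$ everywhere. The coefficients of $g'z_j$, as a polynomial in $x$, have absolute values summing to at most $2(2/\rho)^m$. Each monomial is estimated within $\tau/2$, which contributes a further error of at most $\rho/2$. Hence $|\hat\sigma(g'z_j)-\sigma(gz_j)|\le\rho$.

The candidate $h$ formed from $g'$ therefore contains every good variable. By (8), each bad variable $j$ of $h$ satisfies $(1-\kappa)\mathbf E_{\mathcal D}[1_cz_j]\le(n+2)\rho\le3n\rho$. By (7) and the union bound,

$$F(c)-F(h)=4(1-\kappa)\,\mathbf E_{\mathcal D}[1_c-1_h]\le12n^2\rho=\varepsilon/2.$$

Step 3 loses at most a further $2\tau\le\varepsilon/2$.

Step 2 has $(n/\varepsilon)^{O(m^2)}$ cases, which gives the running time. To count distinct candidates we use Warren's theorem [11]: $L\ge r$ real polynomials of degree at most $d$ in $r$ variables have at most $(4edL/r)^r$ strict sign patterns.

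For a fixed $B$ of size $r\ge1$, the candidate is determined by the signs of at most $n$ polynomials of degree at most $r$ in the $\gamma_i$. As the grid is finite, a tiny increase of the threshold makes these signs strict without changing any candidate. So each $B$ gives at most $(4en)^r$ candidates, and there are $n^{O(m)}$ in all. □

**Corollary 6.3 (Dichotomy).** *Let $m(n)$ be any sequence of positive integers, and fix either fitness function. There are $(Q,\tau)$-algorithms achieving every accuracy $\varepsilon$ for monotone conjunctions over $m(n)$-mixtures, with $Q$ and $1/\tau$ polynomial in $n$ and $1/\varepsilon$, if and only if $m(n)$ is bounded.*

*Proof.* The bounded case is Theorem 6.2. If $m(n)$ is unbounded, then for every $k$ there are infinitely many $n$ to which Theorem 5.1 applies. For these $n$ it gives $Q/\tau^2=\Omega(n^k)$ at an accuracy independent of $n$. No single polynomial meets this for all $k$. □

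Feldman [7] proved that, with randomized hypotheses, a concept class is evolvable over a class of distributions if and only if it is efficiently learnable over that class from correlation queries of inverse polynomial precision. For correlation, the dichotomy therefore holds in Valiant's model itself. For covariance, our positive result is a fitness algorithm, and we do not claim a mutation–selection version.

### 6.2 The Swapping Algorithm with Two Components

Recall the algorithm of [5], with size bound $q$ and tolerance $t$. Half of the mutation weight is shared equally by the swaps. The other half is shared equally by the current hypothesis, the deletions and, if the size is below $q$, the additions. A beneficial mutation is drawn according to these weights if there is one, and a neutral mutation otherwise.

**Example 1.** Let $c=x_1\wedge x_2$. With probability $1/2$, all variables are $1$. Otherwise $x_1,x_2$ are independent fair bits and all other variables are $0$. The covariances are as follows.

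| Hypothesis | Covariance |
|---|---|
| empty | $0$ |
| $x_1$ or $x_2$ | $5/8$ |
| any conjunction with a bad variable | $3/4$ |
| $c$ | $15/16$ |

For $\varepsilon<3/16$, the only $\varepsilon$-optimal conjunction is $c$. Suppose that $0<t\le1/16$, that estimates are within $t/3$, and that $5\le q\le n/4$. We show that, starting from the empty hypothesis, the algorithm reaches $c$ within $g$ generations with probability at most

$$O(q^2/n)+g\,\big(q/(n-q)\big)^{q-4}.\tag{9}$$

The first step adds a bad variable with probability $1-2/n$. While the hypothesis has fewer than $q$ variables, all of them bad, no mutation is beneficial. Adding a bad variable is neutral and has total weight $\Omega(1)$. Deleting a variable or bringing in a good one has total weight $O(q/n)$. So with probability $1-O(q^2/n)$, size $q$ is reached before $c$.

At every size $\ell\ge4$ there are at least two bad variables, so all mutations are neutral. For $4\le\ell<q$, the size falls and rises with probabilities in the ratio $\ell:(n-\ell)$. With $\theta=q/(n-q)$, the quantity $\theta^\ell$ is therefore a supermartingale in this range. Each excursion from size $q-1$ reaches size $3$ before size $q$ with probability at most $\theta^{q-4}$. There are at most $g$ excursions, which proves (9).

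Thus, for fixed $q$, the algorithm needs $\Omega(n^{q-4})$ generations. The size bounds in [5] tend to infinity as $\varepsilon\to0$, so this is not polynomial in $n$ and $1/\varepsilon$.

## 7 Further Remarks

The point mass in (1) is what defeats covariance. Without it, the normalized measure $\mathcal G_S$ has width $3$, and the proof of Lemma 4.2 still applies to correlation, with $4Q$ in place of $Q$. Covariance, however, then finds the target from single variables: bad variables are independent of $c_S$, while good ones have positive covariance. Our covariance bounds thus use a degenerate component, and they say nothing about mixtures of nondegenerate product distributions. They also do not cover algorithms that extract information from the sampling noise of an empirical covariance.

Three questions remain open here. For fixed $m$, we place the exponent of $n$ only between $\Omega(m^{2/3})$ and $O(m)$. We do not settle sources of width $2$, or sources of width $3$ with covariance. Finally, as in [8], our exponents grow only as $\varepsilon$ tends to zero. We do not know whether a superpolynomial bound holds at one fixed accuracy.

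## References

[1] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC '94*, 1994.

[2] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *STOC '19*, 2019. arXiv:1803.06521.

[3] D. I. Diochnos. On the evolution of monotone conjunctions: drilling for best approximations. In *ALT 2016*, 2016.

[4] D. I. Diochnos. On the evolvability of monotone conjunctions with an evolutionary mutation mechanism. *J. Artif. Intell. Res.*, 70:891–921, 2021.

[5] D. I. Diochnos and Gy. Turán. On evolvability: the swapping algorithm, product distributions, and covariance. In *SAGA 2009*, 2009.

[6] J. Feldman, R. O'Donnell, and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 37(5):1536–1564, 2008.

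[7] V. Feldman. Evolvability from learning algorithms. In *STOC '08*, pages 619–628, 2008.

[8] V. Feldman. Distribution-independent evolvability of linear threshold functions. In *COLT 2011*, 2011. arXiv:1103.4904.

[9] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[10] L. G. Valiant. Evolvability. *J. ACM*, 56(1), 2009.

[11] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.
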